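# Agreeing on a Minimizer: Optimal Decision Rules for Chebyshev Proxy and Consensus based Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Agents running the Chebyshev Proxy and Consensus-based Algorithm (CPCA) finish with slightly different polynomials. They agree on the optimal value, but their minimizers may be far apart. We ask into how few groups their decisions can be confined, and how tight these groups can be. We consider $N\ge m+1$ agents holding univariate proxies of degree at most $m$, whose Chebyshev coefficients are bounded by one and differ by at most $\delta$. Each agent must deterministically choose an $\epsilon$-minimizer from its final proxy alone, where $\epsilon\le 1/4$. For fixed $m$ and $\epsilon$ and small $\delta$, the best worst-case width of $k$ groups is bounded away from zero if $k\le m/2$, is $\Theta(\delta^{m/(m+1-k)})$ if $m/2<k\le m$, and is zero if $k\ge m+1$. Hence $\lfloor m/2\rfloor+1$ groups are necessary and sufficient for vanishing width. For $m\ge2$, decisions within these groups can converge faster than the consensus that produces them.**

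## I. Introduction

CPCA, proposed by He, He, Chen and Guan [1], minimizes an average of non-convex univariate objectives. Agents approximate their objectives by polynomials, average the coefficients by the protocol of [2], and then minimize their resulting proxies separately. The analysis in [1] concerns the optimal *value*.

In coordination problems, however, agents act on a *point*. The proxies $-x^2+\delta x$ and $-x^2-\delta x$ are arbitrarily close, yet their minimizers on $[-1,1]$ are opposite endpoints. One remedy is a further protocol that distributes a common point. We ask how much agreement the proxies already provide, if the last stage of CPCA is designed as well as possible.

The closest work concerns rounding and list replicability. A vector in $\mathbb R^m$ can be rounded so that nearby inputs give at most $m+1$ outputs, and this number is optimal [3], [4]. Applied to coefficient vectors, this gives $m+1$ groups of identical decisions. It leaves open what happens with fewer groups. Chase, Moran and Yehudayoff [5] prove list-size lower bounds by fixed point arguments, and suggest studying outputs that are close rather than equal. Ahn *et al.* [6] study the distance between outputs in convex optimization. A count similar to ours appears in Vassiliev's theorem that approximating a real root in even degree $d$ takes $d/2$ branchings [7]. To our knowledge, the trade-off between the number and the width of the groups has not been determined.

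The main contributions, under the assumptions in the abstract, are as follows.

1) We show that the least number of groups of vanishing width is $\lfloor m/2\rfloor+1$, about half the number given by rounding. It is attained by an explicit rule based on Gauss quadrature.
2) We determine the optimal order of the width for every $k$. For even $m$, the least number of groups already permits width $\Theta(\delta^2)$. Identical decisions within groups require $m+1$ groups.
3) We show that each further group removes a fraction $1/m$ from the leading term of the iteration bound for reaching a given width.

Section II formulates the problem and states the main theorem. Section III constructs the rules. Section IV proves their optimality and discusses complexity. Section V concludes.

*Notations.* We write $[t]=\{1,\dots,t\}$. Distances between vectors are in the $l_\infty$-norm. For functions, $\|\cdot\|$ is the maximum norm on $[-1,1]$. The Chebyshev polynomials are $T_l$, and $\omega$ is the probability measure $dx/(\pi\sqrt{1-x^2})$.

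## II. Preliminaries and Problem Formulation

### A. Proxies after Consensus

We scale the constraint set to $[-1,1]$. Using an a priori bound, we also scale the objectives so that all final coefficient vectors lie in $B=[-1,1]^m$. Constant terms do not affect minimizers, so a proxy is
$$p_c=\sum_{l=1}^m c_lT_l,\qquad c\in B,\qquad p_c^*=\min_{[-1,1]}p_c .$$
Markov's inequality states that $\|r'\|\le n^2\|r\|$ for polynomials of degree $n$. Hence
$$\|p_c'\|\le m^3,\qquad \|p_c-p_{\tilde c}\|\le m\|c-\tilde c\|_\infty. \tag{1}$$

Let $U\ge N$ be the known bound on the network size, and let $\rho=\sqrt{1-1/(9U)}$. By the proofs of [1, Theorems 2 and 4], after $K$ iterations the agents' coefficient vectors are within
$$\delta_K=3\sqrt{2U}\,\rho^K\Delta_0 \tag{2}$$
of each other. Here $\Delta_0$ is the initial spread of the vectors that CPCA exchanges.

### B. Gauss Quadrature

Let $\mu$ have a positive continuous density on $(-1,1)$, and put $\nu=\lceil m/2\rceil$. We use the following classical facts [8].

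If $m$ is odd, let $x_1<\dots<x_\nu$ be the zeros of the orthogonal polynomial of degree $\nu$ for $d\mu$. If $m$ is even, use $(1+x)\,d\mu$ instead and add the fixed node $x_0=-1$. In both cases, these $\lfloor m/2\rfloor+1$ nodes carry a quadrature rule for $\mu$ that has positive weights and is exact in degree $m$.

Let $dW$ denote $d\mu$ or $(1+x)\,d\mu$, respectively. Then $x_1,\dots,x_\nu$ are the eigenvalues of the Jacobi matrix, whose Rayleigh quotient is
$$\int x\,r^2\,dW\Big/\int r^2\,dW,\qquad \deg r<\nu. \tag{3}$$

### C. Problem Formulation

A *rule* is any map $R:B\to[-1,1]$ satisfying
$$p_c(R(c))\le p_c^*+\epsilon\qquad\text{for all } c\in B.$$
No continuity is assumed. If a proxy is uniformly within $\epsilon_0$ of the global objective, up to a constant, then the decision is $(\epsilon+2\epsilon_0)$-optimal for that objective.

**Definition 1.** *Rules $R_1,\dots,R_N$ achieve $(k,\eta,\delta)$ if, whenever $c^1,\dots,c^N\in B$ are pairwise within $\delta$, the decisions $R_i(c^i)$ can be divided into at most $k$ groups of diameter at most $\eta$. Let $\eta_k(\delta)$ be the infimum of the achievable $\eta$.*

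**Theorem 1.** *Let $m\ge1$, $N\ge m+1$ and $0<\epsilon\le1/4$. There are $C,\delta_0>0$, depending only on $m$ and $\epsilon$, such that the following hold for $0<\delta\le\delta_0$.*

*(a) If $1\le k\le m/2$, then $\eta_k(\delta)\ge 2/(k^2\sqrt{2k+1})$.*

*(b) If $m/2<k\le m$, then*
$$\Big(\frac{\delta}{24\,m^{7/2}}\Big)^{\frac{m}{m+1-k}}\le\eta_k(\delta)\le C\,\delta^{\frac{m}{m+1-k}}.$$

*(c) If $k\ge m+1$, then $\eta_k(\delta)=0$.*

The upper bounds hold for every $N$ and use one common rule. That rule assigns a *color* in $[k]$ to each $c\in B$. Two vectors of the same color within distance $\delta$ receive decisions within distance $\eta$, so the colors are the groups.

## III. Algorithm Development

We first find candidate decisions that depend stably on the proxy. We then choose among them in a way that makes the chosen candidate vary much more slowly than the proxy does.

### A. Candidates: Gauss Nodes of a Gibbs Measure

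Gibbs measures and quadrature nodes have both been used for polynomial minimization [9], [10]. The dependence of nodes on the weight goes back to Markov [11, §6.12]. Set
$$\beta=\frac8\epsilon\ln\frac{128m^4}{\epsilon^2},\qquad d\mu_c\propto e^{-\beta p_c(x)}dx,$$
with $\mu_c$ a probability measure. Let $x_l(c)$ be its nodes from Section II-B, and let $g_l(c)=p_c(x_l(c))-p_c^*$.

**Lemma 2.** *For all $c,\tilde c\in B$,*
$$\min_l g_l(c)\le\epsilon/2,\qquad |x_l(c)-x_l(\tilde c)|\le\beta m\|c-\tilde c\|_\infty .$$

*Proof.* By (1), $p_c\le p_c^*+\epsilon/8$ on an interval of length $\epsilon/(8m^3)$. Therefore
$$\mu_c\{p_c>p_c^*+\epsilon/4\}\le16m^3\epsilon^{-1}e^{-\beta\epsilon/8}.$$
Since $p_c-p_c^*\le2m$, we obtain
$$\int (p_c-p_c^*)\,d\mu_c\le\frac\epsilon4+\frac{32m^4}{\epsilon}e^{-\beta\epsilon/8}=\frac\epsilon2 .$$
By quadrature, this integral is a convex combination of the $g_l(c)$. This proves the first claim.

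Put $v=p_{\tilde c}-p_c$ and follow the path $p_c+\tau v$, $0\le\tau\le1$. For fixed $r\neq0$, the derivative of (3) in $\tau$ is $-\beta\operatorname{Cov}(x,v)$, under the probability measure proportional to $r^2dW$. Its absolute value is at most $\beta\|v\|$. The Courant–Fischer theorem and (1) give the second claim. □

---
**Algorithm 1** Gauss Rule

1. Compute the $\lfloor m/2\rfloor+1$ nodes $x_l(c)$.
2. Return a node minimizing $p_c$. Use its index as the color.
---

By Lemma 2, Algorithm 1 achieves $(\lfloor m/2\rfloor+1,\ \beta m\delta,\ \delta)$ for every $\delta$. The next two subsections improve the exponent of $\delta$.

### B. Slowing Down Coordinates

Suppose two decisions are separated by a wall $\{w=0\}$, whose position has some tolerance. We paint thin plates of one sign among the points of the other sign, so that a path of constant sign must wind around them. A coordinate can then be replaced by a nearby function that varies slowly along such paths.

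The succession of scales is inspired by Nash's corrugations [12] and by union arguments for asymptotic dimension [13]. The last step uses McShane's extension formula [14].

A *$d$-chain* is a finite sequence whose consecutive points are within distance $d$. Its length is the sum of these distances. Given $\alpha>0$ and a sign map $\chi:\mathbb R^D\to\{+,-\}$, a *region* is a maximal set connected by $\alpha$-chains of constant sign.

**Lemma 3.** *Let $D\ge2$, and let $w,u_1,\dots,u_q$ be coordinate functions on $\mathbb R^D$. Let $\sigma_r\in\{+,-\}$ and $s_r\ge1$ for $r\in[q]$. Suppose that*
$$\alpha\prod_{r=1}^q(12D^2s_r)\le\frac18. \tag{4}$$
*Then there is a sign map $\chi$ with the following properties.*

*(i) Every region of sign $\sigma$ and diameter greater than $1$ lies in $\{\sigma w\ge-1\}$.*

*(ii) For each $r$, there is a function $\hat u_r$ on $\chi^{-1}(\sigma_r)$ with $|\hat u_r-u_r|\le1$, such that $|\hat u_r(z)-\hat u_r(z')|\le\alpha/s_r$ whenever $\|z-z'\|_\infty\le\alpha$.*

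*Proof.* First, we construct $\chi$. Put
$$d_0=\frac18,\qquad a_r=\frac{d_{r-1}}2,\qquad d_r=\frac{a_r}{6D^2s_r}.$$
Then $\alpha\le d_q$ by (4).

At level $r$, the $n$-th *layer*, for $n\in\mathbb Z$, is
$$\{3nd_r\le u_r\le(3n+1)d_r\}.$$
Remove from it every point at which some coordinate other than $u_r$ is at distance less than $a_r/(4D)$ from $a_r(\mathbb Z+n/D)$. What remains consists of closed boxes, called *plates*. Plates of level $r$ have diameter at most $a_r$. Their mutual distances are at least $\min(2d_r,a_r/(2D))>d_r$.

Let $\chi_0=+$ on $\{w\ge0\}$ and $\chi_0=-$ elsewhere. Obtain $\chi_r$ from $\chi_{r-1}$ by giving all plates of level $r$ the sign $-\sigma_r$. Set $\chi=\chi_q$.

Next, we compare chains at different levels. Let $\Gamma_q$ be an $\alpha$-chain of sign $\sigma$ under $\chi$. Obtain $\Gamma_{r-1}$ from $\Gamma_r$ by deleting the points in plates of level $r$.

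Consecutive deleted points of a $d_r$-chain lie in the same plate, and $a_r+2d_r\le d_{r-1}$. By induction, each nonempty $\Gamma_{r-1}$ is therefore a $d_{r-1}$-chain of sign $\sigma$ under $\chi_{r-1}$. Moreover, every point of $\Gamma_r$ is within $d_{r-1}$ of it. If $\Gamma_r$ is nonempty and $\Gamma_{r-1}$ is empty, then $\Gamma_r$ lies in one plate, of diameter at most $1/16$. Since $\sum_rd_r<1/4$, we conclude:

$(\ast)$ If $\Gamma_q$ has diameter greater than $1$, then every $\Gamma_r$ is nonempty, and every point of $\Gamma_q$ is within $1/4$ of $\Gamma_r$.

In a region of diameter greater than $1$, every point lies on such a chain. Since $\Gamma_0\subset\{\sigma w\ge0\}$, this proves (i).

Then, we show that chains are long. Let $\Gamma_q$ have sign $\sigma_r$, and suppose that $u_r$ differs by $\Delta>1$ at its endpoints. By $(\ast)$, $\Gamma_r$ has a subchain whose endpoints differ by at least $\Delta-1/2$ in $u_r$.

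This subchain crosses at least $(\Delta-1/2)/(3d_r)-2$ complete layers. Its steps are at most $d_r$, so we may mark its first point in each of these layers, and the marked points occur in order. None lies in a plate of level $r$, because those plates have sign $-\sigma_r$ under $\chi_r$.

Consider $D$ consecutive layers. Each marked point has one of the other $D-1$ coordinates within $a_r/(4D)$ of the lattice of its layer. Two of the $D$ points use the same coordinate. Their lattices are at least $a_r/D$ apart, so these points are at least $a_r/(2D)$ apart.

Since $1/(6d_r)\ge D+2$, the number of disjoint blocks of $D$ consecutive crossed layers is at least
$$\frac1D\Big(\frac{\Delta-1/2}{3d_r}-2\Big)-1\ge\frac{\Delta-1}{3Dd_r}.$$
Deleting points does not increase length. Hence
$$\operatorname{length}(\Gamma_q)\ge\frac{(\Delta-1)a_r}{6D^2d_r}=s_r(\Delta-1). \tag{5}$$

Finally, define
$$\hat u_r(z)=\inf\{u_r(z')+n\alpha/s_r\},$$
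where the infimum is over all $\alpha$-chains of sign $\sigma_r$ from $z$ to $z'$, and $n\ge0$ is the number of steps. Taking $n=0$ gives $\hat u_r\le u_r$. Inequality (5) gives $\hat u_r\ge u_r-1$. Adding one step to a chain gives the last assertion of (ii). □

### C. Selecting among Candidates

Consider $t$ candidates. Each but the last has a score $w_l$. The last $J$ candidates are *moving*, and have positions $y_l$. The data form a point
$$z=(w_1,\dots,w_{t-1},y_{t-J+1},\dots,y_t)\in\mathbb R^D,\qquad D=t-1+J.$$

**Lemma 4.** *For $1\le J\le t$, there are $\gamma,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\alpha=\gamma\eta^{J/D}$. One can assign to every $z$ a color in $[t]$, an index $\iota\in[t]$ and a number $Y$ such that:*

*(i) if $\iota<t$, then $w_\iota\ge-t$, and if $\iota=t$, then $w_l\le t$ for all $l<t$;*

*(ii) if candidate $\iota$ is moving, then $|Y-y_\iota|\le t$;*

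*(iii) two points of the same color within distance $\alpha$ have the same index, and their values of $Y$ differ by at most $\eta$.*

*Proof.* For $t=1$, take $Y=y_1$ and $\gamma=1$.

Let $t\ge2$. Removing the first candidate leaves a problem with $J'=\min(J,t-1)$ moving candidates and $D'=t-2+J'$ coordinates. Let $\alpha'=\gamma'\eta^{J'/D'}$ be given by induction.

We apply Lemma 3 with $w=w_1$. Each of the $D'$ coordinates of the smaller problem receives sign $-$ and factor $s=\alpha/\alpha'$. If $J=t$, the coordinate $y_1$ receives sign $+$ and factor $s=\alpha/\eta$. In both cases there are $D-1$ factors, and
$$\alpha\prod s=\frac{\alpha^D}{(\alpha')^{D'}\eta^{J-J'}}=\frac{\gamma^D}{(\gamma')^{D'}}.$$
Thus (4) holds for a sufficiently small $\gamma$, independent of $\eta$. Since $J/D<J'/D'\le1$, all factors are at least $1$ when $\eta$ is small.

We now make the assignment region by region. When the selected candidate is not moving, we set $Y=0$.

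- In a region of diameter at most $1$, fix a point $z^0$. Throughout the region, let $\iota$ be the first $l<t$ with $w_l(z^0)\ge0$, or $t$ if there is none. Let $Y=y_\iota(z^0)$ if this candidate is moving. Use color $1$ for sign $+$ and color $2$ for sign $-$.
- In every other region of sign $+$, use color $1$ and $\iota=1$. Let $Y=\hat y_1$ if $J=t$.
- In every other region of sign $-$, apply the inductive assignment to the $D'$ hatted coordinates. Increase its color and index by one.

Properties (i) and (ii) are immediate in the first case. In the second case, $w_1\ge-1$ and, if $J=t$, $|\hat y_1-y_1|\le1$. In the third case, $w_1\le1$ and each coordinate has changed by at most $1$, so the inductive bound $t-1$ becomes $t$.

For (iii), points of the same color have the same sign. If they are within $\alpha$, they therefore lie in the same region. In the first case, their outputs coincide. In the second, their values of $Y$ differ by at most $\eta$. In the third, their hatted coordinates are within $\alpha'$, and induction applies. □

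### D. The Complete Rule

Let $m/2<k\le m+1$, and put
$$j=m+1-k\le\nu,\qquad h=\frac{\epsilon}{4km^3},\qquad b_l=5-\frac{8g_l}{\epsilon}.$$

---
**Algorithm 2** Rule with $k$ Colors

1. Keep $x_1,\dots,x_j$ as moving candidates, with scores $b_l$.
2. Replace each of $x_{j+1},\dots,x_\nu$ by two candidates. For $e\in\{0,1\}$, the candidate is a point of $\Lambda_e=h(2\mathbb Z+e)$ nearest to $x_l$. Its score is $\min\{b_l,\ 5-8\operatorname{dist}(x_l,\Lambda_e)/h\}$.
3. If $m$ is even, add the candidate $x_0=-1$, with score $b_0$.
4. If $j=0$, select a candidate of largest score, and use its index as the color.
5. If $j\ge1$, list the moving candidates last and apply Lemma 4 with $t=k$ and $J=j$. The $w$-coordinates are $k+1$ times the scores. The $y$-coordinates are the moving nodes divided by $h$.
6. Return $hY$ if the selected candidate is moving, and the candidate itself otherwise. Clip the result to $[-1,1]$.
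---

The number of candidates is $2\nu-j$ for odd $m$ and $2\nu-j+1$ for even $m$. In both cases it equals $k$. The dimension in step 5 is $k-1+j=m$.

## IV. Analysis of the Rules

### A. Accuracy and Agreement

*Proof of the upper bounds in Theorem 1.* First, we check accuracy. By Lemma 2, some node has $b_l\ge1$. Every real number is within $h/2$ of $\Lambda_0$ or $\Lambda_1$. Hence some candidate has score at least $1$.

The selected candidate has score at least $-1$. This is clear in step 4, and in step 5 when $\iota<k$. If $\iota=k$, Lemma 4(i) shows that all other scores are less than $1$, so the last score is at least $1$.

Consequently, the underlying node satisfies $g_l\le3\epsilon/4$. A selected lattice candidate is within $3h/4$ of its node. A moving output is within $kh$ of its node. By (1), the decision has error at most
$$3\epsilon/4+m^3kh=\epsilon.$$

Next, we check agreement. Assume $\delta\le h/(4\beta m)$. Suppose that two vectors within $\delta$ select the same lattice candidate. Their nodes differ by at most $h/4$, so their lattice points differ by at most $7h/4<2h$. These points therefore coincide. For $k=m+1$ there are no moving candidates, and (c) follows. Larger $k$ need no further argument.

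Now let $j\ge1$. By Lemma 2 and (1), the map $c\mapsto z$ in step 5 is Lipschitz, with a constant $L$ depending only on $m$ and $\epsilon$. Choose $\eta$ by
$$L\delta=\gamma\eta^{j/m}.$$
For small $\delta$, Lemma 4(iii) applies. Vectors of the same color within $\delta$ select the same candidate, and their decisions differ by at most
$$h\eta=h(L\delta/\gamma)^{m/j}.$$
This is the upper bound in (b). □

### B. Optimality

We follow the general fixed point strategy of [4], [5], and apply it to the Chebyshev moments of the decisions. The codimension count in (b) parallels Karasev's theorem on colorings of the cube [15].

Fix rules $R_1,\dots,R_N$ achieving $(k,\eta,\delta)$, with $\delta\le1/(16m)$. Divide $B$ into $n^m$ cubes, where $n=\lceil2/\delta\rceil\le3/\delta$. Use the standard triangulation, which has $m!$ simplices in each cube.

Assign each vertex $v$ to one of the first $m+1$ agents, according to the sum of its integer grid coordinates modulo $m+1$. Let $\xi_v$ be that agent's decision on $v$. The vertices of a simplex belong to different agents and are pairwise within $\delta$. Any remaining agents may hold a copy of one vertex. Thus the $m+1$ decisions on every simplex form at most $k$ groups of diameter at most $\eta$.

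Define $V:B\to\mathbb R^m$ by
$$V(v)=(T_1(\xi_v),\dots,T_m(\xi_v))$$
at the vertices, and extend it affinely on each simplex.

**Lemma 5.** *The image of $V$ contains every $y$ with $\|y\|_1<1/8$.*

*Proof.* Orthogonality gives
$$|c_l|=\Big|2\int(p_c-p_c^*)T_l\,d\omega\Big|\le2\int(p_c-p_c^*)\,d\omega=-2p_c^*.$$
Hence $p_c^*\le-1/2$ on $\partial B$.

Let $c\in\partial B$ have barycentric coordinates $\lambda_v$. By (1),
$$\langle c,V(c)\rangle=\sum_v\lambda_vp_c(\xi_v)\le p_c^*+\epsilon+2m\delta\le-\frac18 .$$
It follows that $\langle c,V(c)-y\rangle<0$ on $\partial B$.

Let $\Pi$ be the Euclidean projection onto $B$. By Brouwer's theorem, $c\mapsto\Pi(c+V(c)-y)$ has a fixed point. At that point, $V(c)-y$ lies in the normal cone of $B$. Since $0\in B$, this gives $\langle c,V(c)-y\rangle\ge0$. The fixed point is therefore interior, and $V(c)=y$. □

*Proof of Theorem 1(a).* Choose $c$ with $V(c)=0$, and let $\mu$ put mass $\lambda_v$ at each $\xi_v$. Then $\mu$ and $\omega$ have equal integrals on polynomials of degree at most $m$.

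The support of $\mu$ is within $\eta/2$ of at most $k$ points of $[-1,1]$. Choose a polynomial $r$ of degree at most $k$ that vanishes at these points and satisfies $\int r^2d\omega=1$. Expanding $r$ in the orthonormal basis $1,\sqrt2T_1,\dots,\sqrt2T_k$ gives $\|r\|\le\sqrt{2k+1}$. Since $2k\le m$, Markov's inequality yields
$$1=\int r^2d\mu\le\Big(\frac\eta2\,k^2\sqrt{2k+1}\Big)^2.$$
This is the claimed bound. □

*Proof of the lower bound in Theorem 1(b).* Put $j=m+1-k$. The $m+1$ vertices of a simplex admit a spanning tree with at least $j$ edges inside groups.

The image of such an edge has Euclidean length at most $m^{5/2}\eta$. Every edge has an image of Euclidean length at most $2\sqrt m$. The volume of the image simplex is $1/m!$ times the absolute determinant of the images of the tree edges. By Hadamard's inequality, it is at most $(2m^{5/2})^m\eta^j/m!$.

There are $m!\,n^m$ simplices. By Lemma 5, their images cover a set of volume $4^{-m}/m!$. Hence
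$$\frac{4^{-m}}{m!}\le\Big(\frac3\delta\Big)^m(2m^{5/2})^m\eta^j .$$
Using $m!\le m^m$, we obtain $\eta^j\ge\big(\delta/(24m^{7/2})\big)^m$. □

**Remark 1.** The tuples used above can occur in the consensus stage. On a complete graph, the iteration of [1] multiplies every deviation from the mean by one common scalar $a_K$. If $a_K\ne0$, every tuple of spread at most $|a_K|$ arises from initial coefficient vectors of spread at most $1$.

### C. Complexity

Combining Theorem 1 with (2) gives the following result.

**Corollary 6.** *Fix $m$, $\epsilon\le1/4$, $U$, $\Delta_0$ and $m/2<k\le m$. As $\eta\to0$, Algorithm 2 produces at most $k$ groups of width $\eta$ after*
$$K=\frac{m+1-k}{m}\cdot\frac{\ln(1/\eta)}{\ln(1/\rho)}+\mathcal O(1)$$
*iterations. For $N\ge m+1$, no rules whose guarantee rests only on (2) have a smaller leading term.*

**TABLE I.** Agreement for fixed $m$ and $\epsilon$

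| Groups $k$ | Optimal width | Leading term of $K\ln(1/\rho)$ |
|---|---|---|
| $k\le m/2$ | $\Theta(1)$ | small widths unattainable |
| $m/2<k\le m$ | $\Theta(\delta^{m/(m+1-k)})$ | $\frac{m+1-k}{m}\ln\frac1\eta$ |
| $k\ge m+1$ | $0$ | independent of $\eta$ |

The constants in Algorithm 2 may grow rapidly with $m$, and we make no claim about its running time. Algorithm 1 is the simpler choice. It replaces the colleague matrix of CPCA by a symmetric tridiagonal matrix of order $\lceil m/2\rceil$. By Lemma 2 and (2), it reaches width $\eta$ with the least number of groups in
$$\mathcal O\Big(U\log\Big(2+\frac{Um\Delta_0}{\epsilon\eta}\Big)\Big)$$
iterations.

**Remark 2.** One shared symbol merges the groups. Suppose that the spread is at most $\delta/3$. The agents run maximum consensus on their colors, using messages of $\lceil\log_2k\rceil$ bits. Each agent then applies the rule to any vector of the winning color within $\delta/3$ of its own. Such a vector exists, and all the chosen vectors are pairwise within $\delta$. Hence all decisions are within $\eta$ of each other. By (1), each is $(\epsilon+m\delta)$-optimal for its agent's proxy.

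## V. Conclusion

We determined how closely agents can agree on a minimizer when they decide from their final Chebyshev proxies alone. The number of groups needed for vanishing width is $\lfloor m/2\rfloor+1$, the number of nodes in a Gauss rule of degree $m$. Identical decisions within groups require $m+1$ groups, and between these thresholds the optimal width has exponent $m/(m+1-k)$. It remains open to attain these exponents with constants polynomial in $m$, and to find the corresponding thresholds for multivariate proxies.
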